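# A SHORT PROOF OF THE POTENTIAL REDUCTION THEOREM FOR SEMIDEFINITE PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alizadeh showed that, from any strictly feasible primal-dual pair of a semidefinite program over $n\times n$ matrices, one least squares computation lowers the primal-dual potential function by more than $0.1$. Hence, if the initial potential is $O(\sqrt n E)$, the duality gap falls below $\epsilon$ in $O(\sqrt n(E+|\ln\epsilon|))$ iterations of exact arithmetic. We give a short, self-contained proof with the same hypotheses, potential function and constant. After scaling, the algorithm replaces the current pair either by $(I-D,I+D)$, where $D$ is the projected gradient, or by the result of a short primal step. Both cases follow from the inequality $\det(I-H)\det(I+H)\ge 1-\|H\|^2$ for $\|H\|<1$. This argument needs no expansion of the barrier and no measure of distance to the central path. A separate short argument proves the theorem for Alizadeh's own projective steps with his parameters.

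**Key words.** semidefinite programming, interior point methods, potential reduction

**AMS subject classifications.** 90C22, 90C25, 90C51

## 1. Introduction.

Let $C,A_1,\dots,A_m$ be real symmetric $n\times n$ matrices and let $\mathbf b\in\Re^m$. These data define the *semidefinite program* (SDP)

$$\min\{C\bullet X:\ A_i\bullet X=b_i\ \text{ for } i=1,\dots,m,\ \ X\succeq0\}.\tag{1.1}$$

Interior point methods, which Karmarkar [4] proved to be polynomial for linear programs, were extended to (1.1) independently by Nesterov and Nemirovskii [7] and by Alizadeh [1]. Alizadeh adapted the projective method of Ye [16]. He measured progress by the matrix form of the potential function of Tanabe [13] and Todd and Ye [14]:

$$\psi(X,S):=q\ln(X\bullet S)-\ln\det(XS),\qquad q:=n+r,\quad r:=\lceil\sqrt n\,\rceil,\tag{1.2}$$

where $S$ is the dual slack matrix. His main result [1, Theorems 3.6 and 3.7] has two parts. First, one iteration from any strictly feasible pair lowers $\psi$ by an absolute constant $\delta>0.1$. Second, if initially $\psi\le O(\sqrt nE)$, then $O(\sqrt n(E+|\ln\epsilon|))$ iterations bring the duality gap below $\epsilon$.

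The shortest proofs of such a result that we know are of two kinds. The first goes back to Ye [17] and Freund [2] for linear programs, and appears for SDP in [7] and in Vandenberghe and Boyd [15]. It projects the gradient of the potential, takes a primal step if the projection is long, and improves the dual solution if it is short. The second is due to Kojima, Mizuno and Yoshise [5] and was extended to SDP by Nesterov and Todd [8]. It treats the primal and dual symmetrically. Both kinds rest on a second order estimate of the barrier and on a further lemma which shows that progress is possible.

Short step path following methods also have brief analyses. Roos and Vial [10] gave one for linear programs, which He, de Klerk, Roos and Terlaky [3] extended to SDP. See also Mehlhorn and Saxena [6] and Permenter [9]. These short step bounds assume a start near the central path, so they do not by themselves give Alizadeh's theorem.

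Our proof is of the first kind, and its ingredients are borrowed. The projection and the division into two cases come from [2, 17]. The search directions are those of Nesterov and Nemirovskii, who also allow both variables to move at once; see the account in [12, §3]. The identity $(I-D)(I+D)=I-D^2$ for a full Newton step underlies [3, 10]. Our contribution is to observe that this identity, with the classical Weierstrass product inequality, replaces both the barrier estimate and the further lemma. We have not seen this argument elsewhere.

Section 2 recalls the little duality that we need. Section 3 contains the algorithm and its complete analysis. That algorithm is simpler than the one in [1], so in section 4 we also prove the reduction theorem for the projective steps of [1] exactly as defined there. Section 5 compares the proofs. As in the two theorems of [1], a strictly feasible starting pair is assumed and iterations are counted in exact arithmetic.

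**Notation and terminology.** For symmetric matrices, $A\bullet B:=\operatorname{trace}AB$, and $\|A\|:=(A\bullet A)^{1/2}$ is the Frobenius norm. Thus $\|A\|^2$ is the sum of the squared eigenvalues of $A$. Orthogonality refers to this inner product on the space of symmetric matrices. We write $A\succeq0$ for positive semidefinite and $A\succ0$ for positive definite. The integers $r$ and $q$ are always those of (1.2).

## 2. Duality.

The program (1.1) and its dual are

$$\begin{array}{llcll}\min& C\bullet X&\qquad&\max&\mathbf b^T\mathbf y\\ \text{s.t.}&A_i\bullet X=b_i\ \text{ for } i=1,\dots,m&&\text{s.t.}&S=C-\sum_i y_iA_i\\ &X\succeq0&&&S\succeq0.\end{array}\tag{2.1}$$

Whenever the equations in (2.1) hold, substitution gives

$$C\bullet X-\mathbf b^T\mathbf y=X\bullet S.\tag{2.2}$$

For feasible $X$ and $S$ this *duality gap* equals $\operatorname{trace}X^{1/2}SX^{1/2}\ge0$. A gap below $\epsilon$ therefore certifies that both objective values are within $\epsilon$ of optimal.

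We call $(X,S)$ an *interior pair* if it is feasible for (2.1) and $X,S\succ0$. Let

$$\mathcal N:=\{H=H^T:\ A_i\bullet H=0\text{ for all }i\},\qquad\text{so that}\qquad\mathcal N^\perp=\operatorname{span}\{A_1,\dots,A_m\}.$$

The equations in (2.1) are preserved exactly when $X$ changes by an element of $\mathcal N$ and $S$ changes by an element of $\mathcal N^\perp$.

## 3. An interior point algorithm.

### 3.1. The potential function and scaling.

It is convenient to work with

$$\Psi(X,S):=e^{\psi(X,S)}=\frac{(X\bullet S)^q}{\det X\,\det S}.$$

We use two classical inequalities.

LEMMA 3.1. *If $X,S\succ0$, then $X\bullet S>0$ and $\Psi(X,S)\ge n^n(X\bullet S)^r$.*

*Proof.* The eigenvalues of $X^{1/2}SX^{1/2}$ are positive, with sum $X\bullet S$ and product $\det X\det S$. By the arithmetic-geometric mean inequality, $\det X\det S\le(X\bullet S/n)^n$. □

LEMMA 3.2. *If $H$ is symmetric and $\|H\|<1$, then $I\pm H\succ0$ and*

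$$\det(I-H)\det(I+H)\ge1-\|H\|^2.$$

*Proof.* The eigenvalues $h_j$ of $H$ satisfy $\sum h_j^2<1$, so $1\pm h_j>0$. Repeated use of $(1-a)(1-b)\ge1-a-b$, for $a,b\ge0$, gives $\prod(1-h_j^2)\ge1-\sum h_j^2$. □

Given an interior pair $(X_0,S_0)$, write $X_0=LL^T$ and $\mu:=X_0\bullet S_0/q$. The substitution

$$X\mapsto L^{-1}XL^{-T},\qquad S\mapsto L^TSL/\mu,\qquad\mathbf y\mapsto\mathbf y/\mu\tag{3.1}$$

maps the interior pairs of (2.1) bijectively onto those of the program with data $L^TCL/\mu$, $L^TA_iL$ and $\mathbf b$. It divides $X\bullet S$ by $\mu$ and $\det X\det S$ by $\mu^n$, so differences of values of $\psi$ are unchanged. To describe and analyze one iteration we may therefore assume that the current pair is *normalized*: it has the form $(I,S)$ with $\operatorname{trace}S=q$.

### 3.2. A potential reduction algorithm.

THEOREM 3.3. *Let $(I,S)$ be a normalized interior pair, and let $D$ be the orthogonal projection of $S-I$ onto $\mathcal N$. Define*

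$$(X_1,S_1):=\begin{cases}(I-D,\ I+D)&\text{if }\|D\|\le2/3,\\[4pt] (I-H,\ S),\ \text{ where } H:=\dfrac{2D}{9\|D\|^2},&\text{if }\|D\|>2/3.\end{cases}$$

*Then $(X_1,S_1)$ is an interior pair, and*

$$\psi(X_1,S_1)\le\psi(I,S)-\delta,\qquad\text{where }\ \delta:=\tfrac29-\ln\tfrac98=0.104\ldots$$

*Proof.* Since $D\in\mathcal N$ and $S-(I+D)\in\mathcal N^\perp$, the new pair satisfies the equations in (2.1). In the second case $\|H\|<1/3$, so in both cases the new matrices are positive definite by Lemma 3.2.

Suppose $\|D\|\le2/3$. Then $X_1\bullet S_1=n-\|D\|^2\le n$, and $\det X_1\det S_1\ge5/9$ by Lemma 3.2. Also $\Psi(I,S)\ge n^nq^r$ by Lemma 3.1. Since $(q/n)^r=(1+r/n)^r\ge1+r^2/n\ge2$, we get

$$\frac{\Psi(X_1,S_1)}{\Psi(I,S)}\le\frac95\Big(\frac nq\Big)^r\le\frac9{10}<e^{-\delta}.\tag{3.2}$$

Suppose $\|D\|>2/3$. As $H\in\mathcal N$, we have $(S-I)\bullet H=D\bullet H=2/9$. Apply Lemma 3.2, and then the bound $1+x\le e^x$ to the positive number $1-S\bullet H/q=X_1\bullet S_1/q$ and to each eigenvalue of $I+H$:

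$$\begin{aligned}\frac{\Psi(X_1,S_1)}{\Psi(I,S)}=\frac{(1-S\bullet H/q)^q}{\det(I-H)}&\le\frac98\,(1-S\bullet H/q)^q\det(I+H)\\&\le\frac98\,e^{-S\bullet H+I\bullet H}=\frac98\,e^{-2/9}=e^{-\delta}.\qquad\square\end{aligned}\tag{3.3}$$

Figure 3.1 gives the iteration in the original coordinates. To see that it is the same iteration, note that $I+D$ is the unique element of $S+\mathcal N^\perp$ that differs from $I$ by an element of $\mathcal N$. When (3.1) is undone, $I+D$ becomes the matrix $T$ of step 2. The system in that step is therefore solvable, and all its solutions give the same $T$. Moreover $G=LDL^{-1}$, so $\ell=\|D\|^2$ and $GX=LDL^T$. An iteration requires only matrix products and the solution of one $m\times m$ linear system.

> **Input:** An interior pair $(X,S)$, its dual vector $\mathbf y$, and $\epsilon>0$.
>
> **Output:** Feasible $X$ and $\mathbf y$ with duality gap below $\epsilon$.
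>
> **Method:** While $X\bullet S\ge\epsilon$ do
>
> 1) Set $\mu:=X\bullet S/q$.
> 2) Find $\mathbf w$ such that $T:=C-\sum_jw_jA_j$ satisfies $A_i\bullet(XTX-\mu X)=0$ for all $i$.
> 3) Set $G:=XT/\mu-I$ and $\ell:=\operatorname{trace}G^2$.
> 4) If $\ell\le4/9$, set $(X,\mathbf y,S):=(X-GX,\mathbf w,T)$. Otherwise set $X:=X-\frac{2}{9\ell}GX$.

FIG. 3.1. *The algorithm of Theorem 3.3.*

THEOREM 3.4. *Let $(X_k,S_k)$, $k=0,1,\dots$, be interior pairs along which $\psi$ falls by at least a fixed $\delta>0$ at each step, and let $\epsilon>0$. Then $C\bullet X_k-\mathbf b^T\mathbf y_k<\epsilon$ whenever*

$$k>\frac{\psi(X_0,S_0)-n\ln n+r\ln(1/\epsilon)}{\delta}.$$

*In particular, if $\epsilon\le1/2$, $E\ge0$ and $\psi(X_0,S_0)\le O(\sqrt nE)$, the algorithm of Figure 3.1 stops after $O(\sqrt n(E+|\ln\epsilon|))$ iterations.*

*Proof.* For such $k$, Lemma 3.1 gives

$$r\ln(X_k\bullet S_k)\le\psi(X_k,S_k)-n\ln n\le\psi(X_0,S_0)-k\delta-n\ln n<r\ln\epsilon.$$

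The first assertion follows from (2.2). The second follows from Theorem 3.3 and $r\le2\sqrt n$. □

If $E$ is a constant, or if $\epsilon\le2^{-E}$, the bound is $O(\sqrt n|\ln\epsilon|)$, and the final gap is below $\epsilon\le2^E\epsilon$. This is the form stated in [1, Theorem 3.7]. The proof of the main result is now complete.

## 4. The projective steps.

This section is for the reader who wants the reduction theorem for the particular steps of [1]. Section 3 does not depend on it.

Let $(X_0,S_0)$ be an interior pair with dual vector $\mathbf y_0$. Put $\underline z:=\mathbf b^T\mathbf y_0$ and $S(\mathbf y):=C-\sum y_iA_i$, and take $L$ and $\mu$ as in (3.1). The dual candidate is $S_1:=S(\mathbf y_1)$, where $\mathbf y_1$ minimizes

$$\|L^TS(\mathbf y)L\|^2+(\mathbf b^T\mathbf y-\underline z)^2/r.\tag{4.1}$$

In this section, let

$$D:=\frac{L^TS_1L}{\mu}-I,\qquad d:=\frac{\mathbf b^T\mathbf y_1-\underline z}{r\mu}-1,\qquad P:=\begin{pmatrix}D&0\\0&dI_r\end{pmatrix}.$$

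For $P\ne0$ the primal candidate is

$$X_1:=\frac{L(I-tD)L^T}{1-td},\qquad t:=\frac{\beta}{\|P\|}.$$

These are the definitions (3.14), (3.15) and (3.18)–(3.20) of [1]. We have only divided the vector $P(\underline z)$ used there by $\mu$ and arranged it as a $q\times q$ matrix.

THEOREM 4.1. *Let $\alpha=0.55$ and $\beta=0.3$.*

1. *If $\|P\|\ge\alpha$, then $(X_1,S_0)$ is an interior pair and $\psi(X_1,S_0)\le\psi(X_0,S_0)-0.108$.*
2. *If $\|P\|<\alpha$, then $(X_0,S_1)$ is an interior pair, $\mathbf b^T\mathbf y_1>\underline z$, and $\psi(X_0,S_1)\le\psi(X_0,S_0)-0.25$.*

*Proof.* The substitution (3.1) divides (4.1) by $\mu^2$ and leaves $P$ unchanged. So assume that $X_0=L=I$, $\mu=1$ and $\operatorname{trace}S_0=q$. By (2.2), $\mathbf b^T\mathbf y-\underline z=q-\operatorname{trace}S(\mathbf y)$. Hence $\operatorname{trace}D=-rd$, that is, $\operatorname{trace}P=0$.

To reach the stated constants we use Karmarkar's estimate [4] in place of Lemma 3.2. If $H$ is symmetric, $\operatorname{trace}H=0$ and $\|H\|\le h<1$, then $|\operatorname{trace}H^k|\le h^k$ for $k\ge2$, and so

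$$-\ln\det(I-H)=\sum_{k\ge2}\frac{\operatorname{trace}H^k}{k}\le-h-\ln(1-h).\tag{4.2}$$

The right side is below $0.057$ for $h=\beta$ and below $0.25$ for $h=\alpha$.

*Case 1.* The matrix $S_1=I+D$ minimizes $\|S\|^2+(q-\operatorname{trace}S)^2/r$ over $S_0+\mathcal N^\perp$. The gradient there is $2(D-dI)$, so $D-dI\in\mathcal N$. Therefore $X_1=I-t(D-dI)/(1-td)$ satisfies the primal equations, and $X_1\succ0$ because $\|tP\|=\beta<1$. Since $S_0-S_1\in\mathcal N^\perp$,

$$S_0\bullet D-qd=S_0\bullet(D-dI)=(I+D)\bullet(D-dI)=\|P\|^2-qd.$$

Thus $X_1\bullet S_0=(q-\beta\|P\|)/(1-td)$, and by (4.2)

$$\frac{\Psi(X_1,S_0)}{\Psi(I,S_0)}=\frac{(1-\beta\|P\|/q)^q}{\det(I-tP)}\le e^{-\alpha\beta+0.057}=e^{-0.108}.$$

*Case 2.* Here $I+P\succ0$, which says that $S_1\succ0$ and $\mathbf b^T\mathbf y_1>\underline z$. Take $q$ copies of $(\operatorname{trace}S_1)/q$ and $r$ copies of $1+d$. Their sum is $\operatorname{trace}(I+P)=q$. The arithmetic-geometric mean inequality and (4.2) give

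$$\Psi(I,S_1)=\frac{(\operatorname{trace}S_1)^q(1+d)^r}{\det(I+P)}\le e^{0.25}\,q^q\Big(\frac q{q+r}\Big)^{q+r}.$$

By Lemma 3.1, $\Psi(I,S_0)\ge q^q(n/q)^n$. Consequently

$$\psi(I,S_1)-\psi(I,S_0)\le0.25-qf(r/q),\qquad f(u):=(1+u)\ln(1+u)+(1-u)\ln(1-u).$$

Now $f(0)=f'(0)=0$ and $f''(u)=2/(1-u^2)\ge2$, so $f(u)\ge u^2$ on $[0,1)$. Finally $qf(r/q)\ge r^2/q\ge1/2$, because $q=n+r\le2r^2$. □

This proves [1, Theorem 3.6]. Theorem 3.4 then gives the iteration bound for these steps, and for any line search that does at least as well.

## 5. Differences from earlier proofs.

1. *The short projection.* The analyses in [1, 17] keep $X$ fixed in this case. The new gap then contains the first order term $\operatorname{trace}D$, which has either sign and must be balanced against $\ln\det(I+D)$. In [1] this takes Lemma 3.5, with separate estimates for feasibility, centrality and gap, followed by (3.25)–(3.27). For the pair $(I-D,I+D)$ the first order terms cancel, both in the gap and in the determinant, and only the line (3.2) remains.

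2. *The barrier.* The earlier potential reduction proofs use a second order bound on $\ln\det$ with a remainder term, obtained from a series or from self-concordance. Section 3 needs no such bound. The same product inequality that settles the first case gives $1/\det(I-H)\le\frac98\det(I+H)$ in the second.

3. *The symmetric proof.* The argument of [5, 8] has only one case. However, it needs the second order bound and a lower bound on the norm of the scaled gradient; see [11, Lemmas 2 and 3] for the linear programming statements. For SDP it also needs a scaling that makes $X$ and $S$ equal. None of these three steps occurs in section 3.
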